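# From Average to Instance-Wise Correctness in Bayesian Pure Exploration with Continuous Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-confidence pure exploration, a learner chooses queries, stops, and must return an $\epsilon$-optimal recommendation with probability $1-\delta$. Learned methods approach this task by minimizing a Lagrangian averaged over a prior. Russo, Lee, Welch and Pacchiano (2026) proved, under time-sharing, strict feasibility and local closedness, that *some* minimizer is optimal and correct *on average*. We remove time-sharing and closedness, and then strengthen both quantifiers for memoryless Lipschitz models with a prior of dimension $d$.

For all $\epsilon$ outside a set of Hausdorff dimension zero, *every* minimizer at the multiplier $C/\delta$ is correct on average and within $C$ queries of optimal. If the sets on which a recommendation fails are thick, every minimizer at the multiplier $\log^\kappa(1/\delta)/\delta$, with $\kappa>d$, is correct at *every instance* for small $\delta$. Its cost exceeds the Bayesian optimum by a factor of at most
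$$1+(\kappa+o(1))\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$
The threshold $d$ cannot be lowered. Without thickness, the same conclusion holds outside the exceptional set, with a larger $\kappa$ and a vanishing margin on $\epsilon$.

## 1 Introduction

An experimenter who pays for each measurement has to decide what to measure next and when to stop. Since Chernoff (1959), this problem has been studied under two kinds of guarantee. A frequentist guarantee bounds the error probability at each instance (Garivier and Kaufmann, 2016). A Bayesian guarantee bounds only its average under a prior (Jang et al., 2024).

The Bayesian problem suits learned methods, because its Lagrangian is an ordinary control problem. In-Context Pure Exploration (Russo et al., 2026b) trains a policy on this Lagrangian for finitely many hypotheses, and C-ICPE (Russo et al., 2026a) does so for continuous recommendations. The main guarantee behind C-ICPE, Theorem 3.2 of that paper, says that one minimizer of the Lagrangian solves the constrained problem.

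That theorem leaves three gaps. Its closedness hypothesis can fail, even for a coin with two possible biases. It gives no control over the particular minimizer that training finds, or over approximate minimizers. Finally, it bounds the error only on average, while a user faces a single instance.

**Contributions.** First, we prove zero duality gap and primal attainment without time-sharing, strict feasibility or closedness, for correctness under any family of priors (Theorem 1). Second, we bound the error of every exact or approximate minimizer, and we determine the optimal multiplier up to a constant (Theorem 2). Third, we show that a polylogarithmic increase of the multiplier makes every minimizer correct at every instance, for $O(\log\log(1/\delta))$ extra queries (Theorem 3). This is our main result, and under thickness its exponent and leading constant are optimal (Theorem 4). The last two contributions rest on a replay argument, in which a learner verifies its recommendation by resampling its own past queries.

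## 2 Problem Setting

We use the model of Russo et al. (2026a). A parameter $\theta$ is drawn from a prior $\nu$ on a compact subset $\Theta$ of a Euclidean space. The query space $\mathcal A$ and the recommendation space $\mathcal X$ are compact metric spaces. The observation space $\mathcal Y$ may be any Polish space, which allows Gaussian noise.

At time $t$ the history is $H_t=(Y_1,A_1,\dots,A_{t-1},Y_t)$. A *learner* $\pi$ measurably maps $H_t$ and an independent uniform seed $U$ either to a query $A_t$ or to a final recommendation $\hat x$. We write $\tau$ for the time of the recommendation. A learner that ignores $U$ is *deterministic*. Observations have densities with respect to fixed reference probability measures, and $\ell_t(\theta,h)$ is the resulting likelihood of $h$.

**Risk function.** The loss $L_\theta:\mathcal X\to[0,\infty)$ has infimum zero. The instances at which $x$ fails form the set
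$$\mathrm{Alt}_\epsilon(x)=\{\theta\in\Theta:L_\theta(x)>\epsilon\}.$$
Throughout, we keep the regularity under which Russo et al. (2026a) derive their Bellman equation.

**Assumption 1.** The map $(\theta,x)\mapsto L_\theta(x)$ is lower semicontinuous. Each $\ell_t$ is jointly continuous and strictly positive.

**Optimization objective.** Let $\mathbb P_\theta$ be the law of the interaction at $\theta$, and let $\mathbb P_\nu$ be the joint law when $\theta\sim\nu$. Define
$$c(\pi)=\mathbb E_\nu[\tau],\qquad \mathrm{err}_\theta(\pi)=\mathbb P_\theta(\tau<\infty,\ L_\theta(\hat x)>\epsilon),\qquad \mathrm{err}_\mu(\pi)=\int\mathrm{err}_\theta(\pi)\,\mu(d\theta).$$
The optimal costs under the two guarantees are
$$P_{\rm avg}(\delta)=\inf\{c(\pi):\mathrm{err}_\nu(\pi)\le\delta\},\qquad P_{\rm all}(\delta)=\inf\Big\{c(\pi):\sup_\theta\mathrm{err}_\theta(\pi)\le\delta\Big\}.$$
Clearly $P_{\rm avg}\le P_{\rm all}$. For $\lambda\ge0$, put
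$$J_\lambda(\pi)=c(\pi)+\lambda\,\mathrm{err}_\nu(\pi),\qquad v_\epsilon(\lambda)=\inf_\pi J_\lambda(\pi),$$
and let $\mathcal S_\epsilon(\lambda)$ be the set of *minimizers* of $J_\lambda$ at tolerance $\epsilon$. It contains the greedy policies of Russo et al. (2026a, Theorem 3.1), with any tie-breaking. The value $v_\epsilon(\lambda)$ is nonincreasing in $\epsilon$ and nondecreasing in $\lambda$, and
$$v_\epsilon(\lambda)\le P_{\rm avg}(\delta)+\lambda\delta.\tag{1}$$
The dual function is $g(\lambda)=v_\epsilon(\lambda)-\lambda\delta$, and $\lambda^\star$ denotes any of its maximizers.

## 3 Theoretical Results

We state the results here and prove them in Appendix B.

**Zero duality gap and attainment.** Let $\mathcal K$ be the set of pairs (cost, success probability) attained with posterior-optimal recommendations. Theorem 3.2 of Russo et al. (2026a) assumes time-sharing and strict feasibility, and deduces zero duality gap. It further assumes that the part of $\mathcal K$ within some positive distance of the Lagrangian optimum at $\lambda^\star$ is closed, and deduces that one minimizer is primal optimal. Example 1 in Appendix B.1 shows that this closedness can fail.

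**Theorem 1 (Exact duality).** *Under Assumption 1, let $\mathcal U$ be any nonempty family of priors on $\Theta$. Then*
$$\inf\{c(\pi):\mathrm{err}_\mu(\pi)\le\delta\ \ \forall\mu\in\mathcal U\}=\sup_{n\ge1,\ \mu_i\in\mathcal U,\ \lambda_i\ge0}\ \inf_\pi\Big\{c(\pi)+\sum_{i=1}^n\lambda_i\big(\mathrm{err}_{\mu_i}(\pi)-\delta\big)\Big\},$$
*and the left side is attained whenever it is finite. Each $\mathcal S_\epsilon(\lambda)$ contains a deterministic learner.*

*If $\mathcal U=\{\nu\}$ and some learner of finite cost has $\mathrm{err}_\nu<\delta$, then $\lambda^\star$ exists. In that case every primal optimal $\pi^\star$ lies in $\mathcal S_\epsilon(\lambda^\star)$ and satisfies $\lambda^\star(\mathrm{err}_\nu(\pi^\star)-\delta)=0$.*

Posterior-optimal recommendations can only reduce $\mathrm{err}_\nu$, so the case $\mathcal U=\{\nu\}$ gives all the conclusions of the earlier theorem.

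**Regularity of the model.** The remaining results are quantitative and need a Lipschitz form of Assumption 1. We write $B(\theta,r)$ for a closed ball in $\Theta$.

**Assumption 2.**

- (a) Given the past, $Y_{t+1}$ has density $p_\theta(\cdot\mid A_t)$. The density of $Y_1$ is written $p_\theta(\cdot\mid A_0)$, where $A_0=a_0$ is a dummy symbol.
- (b) There is a function $G\ge1$ such that, for $a\in\mathcal A\cup\{a_0\}$,
$$|\log p_\theta(y\mid a)-\log p_{\theta'}(y\mid a)|\le G(y)\|\theta-\theta'\|,$$
and $\sup_{\theta,a}\mathbb E_{Y\sim p_\theta(\cdot\mid a)}[e^{sG(Y)}]<\infty$ for every $s>0$.
- (c) The loss is Lipschitz in $\theta$, uniformly in $x$. Two parameters with the same observation law under every query have the same loss function.
- (d) For some $d,c_0>0$, we have $\nu(B(\theta,r))\ge c_0r^d$ for all $\theta\in\Theta$ and $r\in(0,1]$.

Part (b) holds for Gaussian observations whose mean is bounded and uniformly Lipschitz in $\theta$, with $G(y)=C(1+|y|)$. The assumption thus covers the sphere and Ackley benchmarks of C-ICPE. It does not require a unique optimal design, answer or closest alternative.

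We fix $\epsilon>0$ and exclude the trivial case in which one recommendation is $\epsilon$-optimal at every $\theta$. Then $P_{\rm avg}(\delta)=\Theta(\log(1/\delta))$, by Lemma 2 and (6) below.

**Definition 1.** The tolerance $\epsilon$ is *thick* if, for some $c_1>0$,
$$\nu(\mathrm{Alt}_\epsilon(x)\cap B(\theta,r))\ge c_1r^d\qquad\text{for all }x\in\mathcal X,\ \theta\in\mathrm{Alt}_\epsilon(x),\ r\in(0,1].$$
For an integer $k\ge3$, it is *$k$-regular* if $v_{\epsilon-3M^{-k}}(e^M)\le v_\epsilon(e^M)+1$ for all large integers $M$.

Every tolerance is thick for the linear bandit on the sphere with the uniform prior, where the failure sets are congruent caps. The same is true for finitely many arms with means uniform on a cube, where the failure sets are unions of finitely many fixed convex sets with nonempty interior. In both cases it suffices to contract an interior ball towards $\theta$. Regularity needs no geometric condition.

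**Lemma 1.** *Under Assumptions 1 and 2, the tolerances that are not $k$-regular form a set of Hausdorff dimension at most $2/k$. Hence almost every tolerance is $3$-regular, and those that are regular for no $k$ form a set of dimension zero.*

**Correctness of every minimizer.**

**Theorem 2.** *Under Assumptions 1 and 2, let $\epsilon$ be thick or $k$-regular for some $k$. There is a constant $C$ with the following properties.*

*(a) For all $\lambda>0$ and $\Delta\ge0$, every learner with $J_\lambda(\pi)\le v_\epsilon(\lambda)+\Delta$ has*
$$\mathrm{err}_\nu(\pi)\le\frac{C+2\Delta}{\lambda}.$$
*In particular, for all $\delta\in(0,1)$, every $\pi\in\mathcal S_\epsilon(C/\delta)$ has $\mathrm{err}_\nu(\pi)\le\delta$ and $c(\pi)\le P_{\rm avg}(\delta)+C$.*

*(b) For all small $\delta$, we have $1/C\le\lambda^\star\delta\le C$, and every $\pi\in\mathcal S_\epsilon(\lambda^\star)$ has*
$$\delta/C\le\mathrm{err}_\nu(\pi)\le C\delta,\qquad |c(\pi)-P_{\rm avg}(\delta)|\le C.$$

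Since deterministic minimizers exist, forbidding randomization costs at most $C$ queries at any confidence level.

**Correctness at every instance.**

**Theorem 3 (Main result).** *Under Assumptions 1 and 2, write $N=\log(1/\delta)$ and suppose that one of the following holds:*

*(i) $\epsilon$ is thick, $\kappa>d$, and $\epsilon_\delta=\epsilon$;*

*(ii) $\epsilon$ is $k$-regular, $\kappa>kd+1$, and $\epsilon_\delta=\epsilon-N^{-k}$.*

*Then, for all small $\delta$, every $\pi\in\mathcal S_{\epsilon_\delta}(N^\kappa/\delta)$ satisfies*
$$\mathbb P_\theta(\tau<\infty,\ L_\theta(\hat x)\le\epsilon)\ge1-\delta\qquad\text{for every }\theta\in\Theta,\tag{2}$$
$$c(\pi)\le\Big(1+(\kappa+o(1))\frac{\log N}{N}\Big)P_{\rm avg}(\delta),\tag{3}$$
*where $o(1)$ is uniform in $\pi$. In particular, $P_{\rm all}(\delta)-P_{\rm avg}(\delta)=O(\log\log(1/\delta))$. In case (i),*
$$1\le\frac{P_{\rm all}(\delta)}{P_{\rm avg}(\delta)}\le1+(d+o(1))\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

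The benchmark in (3) is the best randomized learner that only has to be correct on average. In case (i), the number $d$ is optimal both as the exponent of the multiplier and as the constant in the cost.

**Theorem 4 (Sharpness).** *For every integer $d\ge1$ and every $\kappa\in(0,d)$, there is a model satisfying Assumptions 1 and 2, with a thick tolerance, such that for all small $\delta$*
$$P_{\rm all}(\delta)\ge\Big(1+\kappa\frac{\log N}{N}\Big)P_{\rm avg}(\delta)$$
*and no member of $\mathcal S_\epsilon(N^\kappa/\delta)$ satisfies (2).*

The margin in case (ii) cannot be dropped. In Example 2 of Appendix B.6, every minimizer at tolerance $\epsilon$ fails with probability one at a fixed instance, however large the multiplier.

## 4 Consequences for C-ICPE

**Cost update.** C-ICPE tunes a per-query cost $1/\lambda$ from empirical success rates. By Theorem 2, the target of this tuning has order $\delta$. By Theorem 3(i), under thickness the cost $\delta/\log^\kappa(1/\delta)$ gives a frequentist guarantee for small $\delta$, with the same prior, Bellman equation and inference rule. The error is then at most $\delta$ under every deployment prior on $\Theta$, including priors singular to $\nu$.

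**Approximate training.** A trained policy has a finite horizon and minimizes the Lagrangian only approximately. Its worst-case error is still controlled.

**Proposition 1.** *Under Assumptions 1 and 2, let $\epsilon$ be thick. There is a constant $C$ such that, for all $\lambda\ge e$, every learner with $\tau\le t_{\max}$ and $J_\lambda(\pi)\le v_\epsilon(\lambda)+\Delta$ satisfies*
$$\sup_{\theta\in\Theta}\mathrm{err}_\theta(\pi)\le\frac{C(1+\Delta)(t_{\max}+\log\lambda)^d}{\lambda}.$$

## 5 Discussion, Related Work and Conclusions

The closest work is Russo et al. (2026a), whose model and dual formulation we adopt. Its predecessor (Russo et al., 2026b) obtains correctness of the greedy policy by assuming that the minimizer is unique. Theorem 1 uses compactness of the space of policies, a classical tool (Schäl, 1979). For finitely many constraints, attainment is also a standard conclusion for constrained Markov decision processes (Dufour et al., 2012; Piunovskiy and Zhang, 2023). We claim no new technique for that theorem.

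Bayes procedures with a small sampling cost were analyzed to first order by Chernoff (1959), Schwarz (1962), and Kiefer and Sacks (1963). For tests without a choice of queries, Lorden (1967) showed that Bayes rules stop at a posterior risk of the order of the sampling cost. Theorem 2 is a counterpart for adaptive queries and a continuum of overlapping answers. Terms of order $\log\log$ are known in one-parameter testing (Pollak, 1978; Zerdy, 1980). For Gaussian best-arm identification, Shang et al. (2020) obtain frequentist correctness from a posterior stopping rule with an inflated threshold.

For exact best-arm identification, the two guarantees can have very different costs. Jang et al. (2024) show that instance-wise correctness has infinite average cost under Gaussian priors. Russo and Pacchiano (2026) determine both costs up to constant factors for a wider class of priors, and mention continuous recommendations as a future direction. On the frequentist side, Poiani et al. (2025) and Degenne and Serré (2026) give first-order rates for general identification problems. To our knowledge, no earlier result compares the two optimal costs to the precision of Theorem 3 for general adaptive problems, or does so through every Bayes-optimal policy.

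**Conclusions.** With a positive tolerance and a regular model, the Bayesian Lagrangian is enough to obtain frequentist correctness. The multiplier grows by a polylogarithmic factor, and the cost grows by $O(\log\log(1/\delta))$ queries. Appendix A lists what the results do not cover.

## A Limitations

Theorem 1 uses continuity of the likelihood, which Russo et al. (2026a) assume for their Bellman equation but do not invoke in their duality argument. Theorems 2 and 3 also need Assumption 2. This excludes history-dependent observations, infinite-dimensional priors and the discontinuous likelihood of noisy binary search.

The constants, and the meaning of "small $\delta$", depend on the model and are not optimized. We do not claim that the exponent in Theorem 3(ii) is sharp. We also do not prove that training reaches a small Lagrangian gap $\Delta$.

## B Appendix: Theoretical Results

**Roadmap and novelty guide.**

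- **B.1** proves Theorem 1 by standard compactness and separation.
- **B.2** collects four estimates. Lemmas 2 and 5 are routine. Lemma 3 uses a switching argument in the style of Lorden (1967). Lemma 4 converts posterior mass into a bound on the posterior density.
- **B.3** proves the replay inequality, which is the main new step. Extending a test by a one-sided test is an older device (see, e.g., Bartroff, 2007). The statistic we use is the mixture martingale of Robbins (1970), in the prior–posterior form of Waudby-Smith and Ramdas (2020). What is new is that the past queries of any minimizer form an efficient design for this test.
- **B.4–B.6** deduce the remaining results.

### B.1 Zero duality gap and attainment

*Proof of Theorem 1.*

*Step 1: compactness.* Run a learner in a reference environment, where the observations are independent and follow the reference measures. Let $B_t$ be its decision at time $t$, in the disjoint union $\mathcal A\sqcup\mathcal X$, extended arbitrarily after $\tau$. The law of $(Y_1,B_1,Y_2,\dots)$ belongs to the set $\mathcal Q$ of laws under which each $Y_t$ has its reference distribution and is independent of all earlier coordinates. Conversely, every $Q\in\mathcal Q$ comes from a learner: disintegrate each $B_t$ given the earlier coordinates, and simulate these kernels from $U$.

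Membership in $\mathcal Q$ is expressed by the identities $\mathbb E_Q[f\,u(Y_t)]=\bar u\,\mathbb E_Q[f]$. Here $f$ is a bounded continuous function of the earlier coordinates, $u$ is bounded and continuous, and $\bar u$ is its reference mean. Hence $\mathcal Q$ is convex and weakly closed. It is tight, because the $Y_t$ have fixed laws and the $B_t$ lie in a compact space. So $\mathcal Q$ is compact.

*Step 2: semicontinuity.* A change of measure gives
$$c=\sum_{t\ge1}\mathbb E_Q\Big[\mathbf 1\{\tau\ge t\}\int\ell_t(\theta,H_t)\,\nu(d\theta)\Big],$$
$$\mathrm{err}_\mu=\sum_{t\ge1}\mathbb E_Q\Big[\mathbf 1\{\tau=t\}\int\ell_t(\theta,H_t)\mathbf 1\{L_\theta(B_t)>\epsilon\}\,\mu(d\theta)\Big].$$
The events $\{\tau\ge t\}$ and $\{\tau=t\}$ are both open and closed. By Assumption 1 and Fatou's lemma, the integrands are nonnegative and lower semicontinuous. Thus $c$ and $\mathrm{err}_\mu$ are affine and lower semicontinuous on $\mathcal Q$.

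This proves primal attainment and the existence of a minimizer $\pi$ of $J_\lambda$. The value $J_\lambda(\pi)$ is an average, over the seed, of values of deterministic learners. Almost all of them are therefore minimizers.

*Step 3: duality.* Weak duality is immediate. Let $a$ be a real number below the primal value. The closed sets $\{c\le a\}$ and $\{\mathrm{err}_\mu\le\delta\}$, $\mu\in\mathcal U$, have empty intersection. By compactness, this is already true with finitely many priors $\mu_1,\dots,\mu_n$. The set
$$\{z\in\mathbb R^{n+1}:\ c(Q)\le z_0\text{ and }\mathrm{err}_{\mu_i}(Q)\le z_i\text{ for all }i\ge1,\text{ for some }Q\in\mathcal Q\}$$
is nonempty, convex, closed and upward closed. It omits $(a,\delta,\dots,\delta)$. Strict separation gives $\alpha_i\ge0$ and $\eta>0$ such that every learner of finite cost satisfies
$$\alpha_0(c-a)+\sum_{i\ge1}\alpha_i(\mathrm{err}_{\mu_i}-\delta)\ge\eta.$$
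If $\alpha_0>0$, take $\lambda_i=\alpha_i/\alpha_0$. Otherwise take $\lambda_i=s\alpha_i$ with $s$ large. In both cases the dual value is at least $a$.

*Step 4: one constraint.* The function $g$ is upper semicontinuous, and it tends to $-\infty$ under strict feasibility. So $\lambda^\star$ exists. A primal optimal $\pi^\star$ satisfies
$$g(\lambda^\star)\le c(\pi^\star)+\lambda^\star(\mathrm{err}_\nu(\pi^\star)-\delta)\le c(\pi^\star)=g(\lambda^\star),$$
and the last claims follow. ∎

**Example 1 (Local closedness can fail).** Let $\theta$ be uniform on $\{1/4,3/4\}$, let $Y_1$ be uninformative, and let each query return a Bernoulli$(\theta)$ variable. The task is to identify $\theta$, and $\delta\in(1/4,1/2)$.

If the largest posterior probability is $r$, its expectation after one more query is $\max(r,3/4)$. The success probability $\rho$ of the posterior-optimal recommendation therefore satisfies
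$$\tfrac12+\tfrac14\mathbb P_\nu(\tau>1)\le\rho\le\tfrac12+\tfrac14(c-1).$$
The points $(1,1/2)$ and $(2,3/4)$ are attained, so $\lambda^\star=4$.

Fix $\eta>0$. Make $n$ queries with probability $\eta/n$, and none otherwise. These learners are within $\eta$ of the Lagrangian optimum, and their pairs $(c,\rho)$ converge to $(1+\eta,1/2)$. The left inequality shows that this limit is not in $\mathcal K$. So closedness fails for every $\eta>0$.

### B.2 Posterior estimates

From now on Assumptions 1 and 2 hold. Rescale the norm so that $\Theta$ has diameter at most one. Constants $C$ may depend on the model, on $\epsilon$, and on $k$ and $\kappa$. They never depend on $\theta$, $\delta$, $\lambda$ or the learner. Set
$$b=\sup_{\theta,a}\mathbb E[e^{2G(Y)}],\qquad S_t=\sum_{s\le t}G(Y_s)\ge t.$$
To define all processes at all times, let the learner repeat a fixed query after $\tau$, free of charge. Since $\mathbb E_\theta[e^{S_n}]\le b^n$,
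$$\mathbb P_\theta(S_n>s)\le b^ne^{-s}.\tag{4}$$

Let $R_t$ be the posterior, and let $D_t(\theta)=\ell_t(\theta,H_t)/\int\ell_t(\theta',H_t)\,\nu(d\theta')$ be its density with respect to $\nu$. For a stopping time $\sigma$ and an event $E$ determined by the seed and the history at time $\sigma$,
$$\mathbb P_\theta(E,\ \sigma<\infty)=\mathbb E_\nu\big[D_\sigma(\theta)\mathbf 1\{E,\ \sigma<\infty\}\big].\tag{5}$$
In (5), $\theta$ is a fixed point of $\Theta$ on both sides.

**Lemma 2 (Fallback procedure).** *For each $\epsilon_0>0$ there is a constant $C$ such that, for every $\beta\in(0,1]$, some procedure makes at most $C\log(2/\beta)$ fresh queries and returns $x$ with $\sup_\theta\mathbb P_\theta(L_\theta(x)>\epsilon_0)\le\beta$. Consequently, $v_{\epsilon'}(e^N)\le CN$ for all $\epsilon'\ge\epsilon_0$ and $N\ge1$.*

*Proof.* Let $\varrho(\theta,\theta')$ be the supremum over $a\in\mathcal A$ of the total variation distance between the two observation laws. This is a pseudometric. The inequality $(1-u)_+\le|\log u|$ gives $\varrho(\theta,\theta')\le b\|\theta-\theta'\|$. By compactness and Assumption 2(c), there is $\eta>0$ such that
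$$\varrho(\theta,\theta')\le5\eta\quad\Longrightarrow\quad\sup_x|L_\theta(x)-L_{\theta'}(x)|\le\epsilon_0.$$

Take a finite $\eta$-net for $\varrho$. For each pair of net points at distance more than $4\eta$, choose a query and an event whose probabilities under the two points differ by more than $4\eta$. Repeat each chosen query $O(\log(2/\beta))$ times. By Hoeffding's inequality, with probability at least $1-\beta$ all empirical frequencies are within $\eta$ of their true values.

Select a net point whose probabilities are within $2\eta$ of all the frequencies, and return a zero of its loss. If there is no such point, return anything. On the good event, the net point nearest to $\theta$ qualifies, and any other qualifying point is within $4\eta$ of it. The selected point is therefore within $5\eta$ of $\theta$. ∎

Except in the proof of Lemma 1, we use the fallback with $\epsilon_0=\epsilon/2$.

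**Lemma 3 (Stopping of minimizers).** *Let $\epsilon'\ge\epsilon/2$, $N\ge1$ and $\pi\in\mathcal S_{\epsilon'}(e^N)$. Then*
$$R_\tau(\mathrm{Alt}_{\epsilon'}(\hat x))\le CNe^{-N}\quad\mathbb P_\nu\text{-a.s.},\qquad\mathbb P_\nu(S_\tau>s)\le Ce^{-s/(CN)}\quad\text{for all }s\ge0.$$
*In particular, each moment of $S_\tau/N$ and of $\tau/N$ is bounded by a constant.*

*Proof.* Let $\lambda=e^N$, and let $W\le CN$ be one plus the number of queries of the fallback with $\beta=1/\lambda$. From any history, the fallback has a remaining Lagrangian cost of at most $W$.

If $\lambda R_\tau(\mathrm{Alt}_{\epsilon'}(\hat x))>W$ with positive probability, running the fallback on that event strictly improves $\pi$. This proves the first claim.

Let $u_t=\mathbb E_\nu(\tau-t)_+$. Switching to the fallback at time $t$ on $\{\tau>t\}$ cannot improve $\pi$, so
$$u_t\le W\,\mathbb P_\nu(\tau>t)=W(u_t-u_{t+1}).$$
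Hence $u_t\le We^{-(t-1)/W}$, and $\mathbb P_\nu(\tau\ge t+W)\le e^{-(t-1)/W}$. Combine this with (4) at $n=\lfloor s/(2\log b)\rfloor$. ∎

To treat thickness and margins together, call a pair $(\epsilon_1,\epsilon_2)$ *admissible* in either of two cases:

- $\epsilon_1=\epsilon_2=\epsilon$ is thick, and then we put $\Gamma=0$;
- $\epsilon/2\le\epsilon_1<\epsilon_2\le\epsilon$, and then we put $\Gamma=1/(\epsilon_2-\epsilon_1)$.

**Lemma 4 (From mass to density).** *At every history, $D_t(\theta)\le CS_t^d$ for all $\theta$. If $(\epsilon_1,\epsilon_2)$ is admissible and $\theta\in\mathrm{Alt}_{\epsilon_2}(x)$, then*
$$D_t(\theta)\le C(S_t+\Gamma)^d\,R_t(\mathrm{Alt}_{\epsilon_1}(x)).$$

*Proof.* The function $\log D_t$ is $S_t$-Lipschitz. So $R_t(E)\ge e^{-1}D_t(\theta)\nu(E)$ whenever $E\subseteq B(\theta,1/S_t)$. Taking the whole ball gives the first claim.

For the second, let $\Lambda\ge1$ be a Lipschitz constant of the loss. Take $r=1/(\Lambda(S_t+\Gamma))$ and $E=\mathrm{Alt}_{\epsilon_1}(x)\cap B(\theta,r)$. In the thick case, $\nu(E)\ge c_1r^d$. In the other case $\Lambda r\le\epsilon_2-\epsilon_1$, so $E=B(\theta,r)$ and $\nu(E)\ge c_0r^d$. ∎

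**Lemma 5 (Uniform deviations).** *Fix $\theta$. Let $(A_{s-1},Y_s)$ be adapted to a filtration $(\mathcal G_s)$, and suppose that $Y_s$ has density $p_\theta(\cdot\mid A_{s-1})$ given $\mathcal G_{s-1}$ and $A_{s-1}$. Put*
$$\xi_s(\theta')=\log\frac{p_\theta(Y_s\mid A_{s-1})}{p_{\theta'}(Y_s\mid A_{s-1})},\qquad M_t(\theta')=\sum_{s\le t}\big(\xi_s(\theta')-\mathbb E[\xi_s(\theta')\mid\mathcal G_{s-1}]\big).$$
*For each $n\ge1$, with probability at least $1-Cn^{-2}$,*
$$S_n\le n^2\qquad\text{and}\qquad\max_{t\le n}\sup_{\theta'}|M_t(\theta')|\le n^{2/3}.$$

*Proof.* We may assume $n\ge\max(b,8)$. Markov's inequality for $S_n^2$ gives $\mathbb P(S_n>n^2)\le Cn^{-2}$.

The increments of $M_t(\theta')$ are bounded in absolute value by $G(Y_s)+b$. For $q\ge2$, a martingale started at zero whose increments have $q$-th absolute moments at most $m$ satisfies $\mathbb E\max_{t\le n}|M_t|^q\le C_q\,m\,n^{q/2}$ (Burkholder, 1973).

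By Assumption 2(d), $\Theta$ has an $n^{-2}$-net with at most $Cn^{2d}$ points. Take $q=12(d+1)$. The maximum of $|M_t|$ over $t\le n$ and over the net exceeds $n^{2/3}/2$ with probability at most $Cn^{2d-q/6}=Cn^{-2}$.

On $\{S_n\le n^2\}$, each $M_t$ with $t\le n$ is Lipschitz with constant $S_n+bn\le2n^2$. Passing from the net to $\Theta$ thus adds at most $2\le n^{2/3}/2$. ∎

### B.3 The replay inequality

A minimizer at $e^N$ spends about $v_\epsilon(e^N)/N$ queries per unit of log-confidence. The next result shows that further confidence is available at the same price, up to a bounded overhead.

**Proposition 2 (Replay).** *Fix $k\ge1$ and $\eta\in(0,1)$. There is a constant $C_\eta$ such that, for all large $N$, all admissible pairs with $\Gamma\le N^k$, and all $K\in[1,e^{\sqrt N}]$,*
$$v_{\epsilon_2}(Ke^N)\le\Big(1+\frac{\log K}{(1-\eta)^2N}\Big)v_{\epsilon_1}(e^N)+C_\eta.$$

*Proof.* Run some $\pi\in\mathcal S_{\epsilon_1}(e^N)$ until it proposes $\hat x$ at time $\tau$. Call this the first phase, and put $F=\mathrm{Alt}_{\epsilon_2}(\hat x)$. The set $F$ is open. The conditions over $\theta'\in F$ below can therefore be checked on a countable dense subset of $\Theta$, and they are measurable.

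*Step 1: the past queries separate the truth from $F$.* Let $\mathrm{KL}_a(\theta,\theta')$ be the relative entropy between the observation laws under query $a$. With $\theta\sim\nu$ the true parameter, define
$$\mathcal E=\Big\{\sum_{s=1}^{\tau-1}\mathrm{KL}_{A_s}(\theta,\theta')\ge(1-\eta)N\ \text{ for all }\theta'\in F\Big\}.$$
We claim that $\mathbb P_\nu(\mathcal E^c)\le C/N$ for large $N$. Let $n=\lfloor N^{5/4}\rfloor$. Each of the following fails with probability at most $C/N$:

- $\tau\le n$, by Lemma 3;
- the conclusion of Lemma 5 at $n$, for $\mathcal G_s=\sigma(U,H_s)$;
- $D_\tau(\theta)\ge1/N$, because the set $\{D_\tau<1/N\}$ has posterior mass at most $1/N$.

Suppose all three hold. By Lemmas 3 and 4, almost surely every $\theta'\in F$ has $D_\tau(\theta')\le C(n^2+N^k)^dNe^{-N}$. Hence
$$\sum_{s=1}^{\tau}\xi_s(\theta')=\log\frac{D_\tau(\theta)}{D_\tau(\theta')}\ge N-C\log N.$$
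The left side is within $n^{2/3}\le N^{5/6}$ of $\sum_{s=0}^{\tau-1}\mathrm{KL}_{A_s}(\theta,\theta')$, and the term $s=0$ is at most $b$. This proves the claim.

*Step 2: the extended learner.* If $F=\emptyset$, return $\hat x$. If $F\ne\emptyset$ and $\tau=1$, run the fallback. Otherwise, draw fresh queries independently and uniformly from the list $A_1,\dots,A_{\tau-1}$.

Let $D'_j$ be the posterior density computed from the prior $\nu$ and the first $j$ fresh observations only. Define
$$\sigma=\inf\{j\ge1:D'_j(\theta')\le1/K\ \text{ for all }\theta'\in F\}.$$
If $\sigma\le\lfloor N\rfloor$, return $\hat x$ at that time. If not, abandon the verification after $\lfloor N\rfloor$ queries and run the fallback. In both uses the fallback has $\beta=1/(Ke^N)$. The extension never makes more than $CN$ queries.

*Step 3: its error.* Condition on the first phase and on a true parameter $\theta\in F$. Identity (5), applied to the fresh observations, gives $\mathbb P_\theta(\sigma<\infty)\le1/K$. Since $F\subseteq\mathrm{Alt}_{\epsilon_1}(\hat x)$, the average error of the extended learner at tolerance $\epsilon_2$ is at most
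$$\frac1K\,\mathbb P_\nu(L_\theta(\hat x)>\epsilon_1)+\frac1{Ke^N}.$$
If $T$ is the number of extra queries, it follows that
$$v_{\epsilon_2}(Ke^N)\le v_{\epsilon_1}(e^N)+1+\mathbb E_\nu[T].$$

*Step 4: its cost.* The event $\mathcal E^c$ contributes at most $C$ to $\mathbb E_\nu[T]$. Now condition on $\theta$ and on a first phase such that $\mathcal E$ holds and $F\ne\emptyset$. Then $\tau>1$. For each $\theta'\in F$, a fresh log-likelihood ratio of $\theta$ against $\theta'$ has mean at least
$$I=(1-\eta)N/\tau.$$
Apply Lemma 5 to the filtration generated by the fresh query–observation pairs, and bound $D'_j(\theta)$ by the first part of Lemma 4. With conditional probability at least $1-Cj^{-2}$, all $\theta'\in F$ satisfy
$$-\log D'_j(\theta')=\log\frac{D'_j(\theta)}{D'_j(\theta')}-\log D'_j(\theta)\ge jI-j^{2/3}-\log(Cj^{2d})\ge jI-C_1j^{2/3}.$$
The right side is at least $\log K$ when
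$$j\ge j_0:=\frac{\log K}{(1-\eta)I}+\Big(\frac{C_1}{\eta I}\Big)^3.$$
Thus, conditionally, $\mathbb P(\sigma>j)\le Cj^{-2}$ for all integers $j\ge j_0$. This gives
$$\mathbb E[\sigma]\le j_0+C,\qquad\mathbb P(\sigma>\lfloor N\rfloor)\le\frac{C(1+j_0^2)}{N^2}.$$
The conditional mean of $T$ is therefore at most $j_0+C+C(1+j_0^2)/N$.

By the moment bounds of Lemma 3,
$$\mathbb E_\nu[j_0]\le\frac{c(\pi)\log K}{(1-\eta)^2N}+C_\eta,\qquad\mathbb E_\nu[j_0^2]\le C_\eta(1+\log^2K)\le C_\eta(1+N).$$
Since $c(\pi)\le v_{\epsilon_1}(e^N)$, the result follows. ∎

### B.4 Correctness of every minimizer

*Proof of Lemma 1.* Fix $\epsilon_0>0$, and let $M$ be large enough that $h=3M^{-k}\le\epsilon_0$. By Lemma 2, the function $f(u)=v_u(e^M)$ is nonincreasing on $[\epsilon_0,\infty)$ with values in $[1,CM]$. Let
$$E_M=\{u\ge2\epsilon_0:f(u-h)-f(u)>1\}.$$
Points of $E_M$ at mutual distance at least $h$ account for disjoint drops of $f$, so there are at most $CM$ of them. Hence $E_M$ is covered by $CM$ intervals of length $2h$.

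For $s>2/k$ we have $\sum_MM^{1-ks}<\infty$, so $\limsup_ME_M$ has zero $s$-dimensional Hausdorff measure. This set contains every tolerance above $2\epsilon_0$ that is not $k$-regular. Take the union over $\epsilon_0=1,1/2,1/3,\dots$ ∎

*Proof of Theorem 2.*

*Step 1: doubling the multiplier has bounded cost.* We claim that $v_\epsilon(\lambda)-v_\epsilon(\lambda/2)\le C_0$ for all $\lambda>0$. The difference is at most $\lambda/2$, so only large $\lambda$ matter.

If $\epsilon$ is thick, apply Proposition 2 with $K=2$ and $\eta=1/2$, and use $v_\epsilon(e^N)\le CN$.

If $\epsilon$ is $k$-regular, let $M=\lfloor\log(\lambda/2)\rfloor$. Apply Proposition 2 with $N=M$, $K=\lambda e^{-M}\le2e$ and the pair $(\epsilon-3M^{-k},\epsilon)$. This gives
$$v_\epsilon(\lambda)\le v_{\epsilon-3M^{-k}}(e^M)+C\le v_\epsilon(e^M)+C+1\le v_\epsilon(\lambda/2)+C+1.$$

*Step 2: part (a).* We have
$$\tfrac\lambda2\,\mathrm{err}_\nu(\pi)=J_\lambda(\pi)-J_{\lambda/2}(\pi)\le v_\epsilon(\lambda)+\Delta-v_\epsilon(\lambda/2)\le C_0+\Delta.$$
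For a minimizer, the cost bound follows from $c(\pi)\le v_\epsilon(\lambda)$ and (1).

*Step 3: the posterior error cannot fall too fast.* Let $\Phi_t=\min_xR_t(\mathrm{Alt}_\epsilon(x))$, with $R_0=\nu$. The minimum is attained, because the function of $x$ is lower semicontinuous. Each $\mathrm{Alt}_\epsilon(x)$ is open and nonempty, so $\Phi_0>0$.

By Assumption 2(b), $D_{t+1}\ge e^{-G(Y_{t+1})}D_t$, and therefore $\Phi_{t+1}\ge e^{-G(Y_{t+1})}\Phi_t$. Since $\mathbb E_\nu[S_\tau]\le b\,c(\pi)$, Jensen's inequality gives
$$\mathrm{err}_\nu(\pi)\ge\mathbb E_\nu[\Phi_\tau]\ge\Phi_0e^{-b\,c(\pi)}$$
for every learner of finite cost. Thus
$$P_{\rm avg}(\delta)\ge b^{-1}\log(\Phi_0/\delta).\tag{6}$$

*Step 4: minimizers have error at least $1/(C\lambda)$.* Let $\pi\in\mathcal S_\epsilon(\lambda)$, and let $\sigma_u$ be the first $t\ge1$ with $\lambda\Phi_t\le u$. On $\{\sigma_u<\tau\}$ we could stop at $\sigma_u$ with a posterior-optimal recommendation. This cannot improve $\pi$, so
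$$\mathbb E_\nu(\tau-\sigma_u)_+\le u\,\mathbb P_\nu(\sigma_u<\tau).$$
For $u<1$ this forces $\sigma_u\ge\tau$, so $\lambda\Phi_t\ge1$ for $1\le t<\tau$. For general $u$, it shows that the expected number of such times with $\lambda\Phi_t\le u$ is at most $u$. Summing over dyadic ranges,
$$\mathbb E_\nu\sum_{1\le t<\tau}(\lambda\Phi_t)^{-2}\le\sum_{j\ge0}4^{-j}2^{j+1}=4.$$
Step 3 and Markov's inequality, applied conditionally at each time, now give for $\alpha>0$
$$\mathbb P_\nu(\tau>1,\ \lambda\Phi_\tau\le\alpha)\le\sum_{t\ge1}\mathbb P_\nu\big(t<\tau,\ e^{G(Y_{t+1})}\ge\lambda\Phi_t/\alpha\big)\le4b\alpha^2.$$
By Lemma 3, $\mathbb P_\nu(\tau=1)\le\mathbb P_\nu(\Phi_1\le C\lambda^{-1}\log\lambda)$, which tends to zero as $\lambda\to\infty$. Choose $\alpha$ with $4b\alpha^2=1/4$. For large $\lambda$, every minimizer then has $\lambda\,\mathrm{err}_\nu(\pi)\ge\alpha/2$.

*Step 5: part (b).* Lemma 2 gives strict feasibility, so Theorem 1 provides a primal optimal $\pi^\star\in\mathcal S_\epsilon(\lambda^\star)$. We have $P_{\rm avg}(\delta)\le v_\epsilon(\lambda^\star)\le1+\lambda^\star$. By (6), $\lambda^\star\to\infty$ as $\delta\to0$, and so $\mathrm{err}_\nu(\pi^\star)=\delta$ for small $\delta$.

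Steps 2 and 4 give $\alpha/2\le\lambda^\star\mathrm{err}_\nu(\pi)\le2C_0$ for every $\pi\in\mathcal S_\epsilon(\lambda^\star)$, including $\pi^\star$. Finally,
$$c(\pi)-P_{\rm avg}(\delta)=\lambda^\star(\delta-\mathrm{err}_\nu(\pi)).$$
All claims follow. ∎

### B.5 Correctness at every instance

*Proof of Theorem 3.* Let $\lambda=N^\kappa e^N$ and $\pi\in\mathcal S_{\epsilon_\delta}(\lambda)$. For small $\delta$ we have $\log\lambda\le2N$, and the pair $(\epsilon_\delta,\epsilon)$ is admissible. Its parameter is $\Gamma=0$ in case (i) and $\Gamma=N^k$ in case (ii). Fix any $\theta\in\Theta$.

*Step 1: termination.* By (5) and Lemmas 3 and 4,
$$\mathbb P_\theta(\tau>t)\le C\,\mathbb E_\nu\big[S_\tau^d\mathbf 1\{\tau>t\}\big]\longrightarrow0\qquad\text{as }t\to\infty.$$

*Step 2: error.* By (5) and Lemma 4,
$$\mathrm{err}_\theta(\pi)=\mathbb E_\nu\big[D_\tau(\theta)\mathbf 1\{\theta\in\mathrm{Alt}_\epsilon(\hat x)\}\big]\le C\,\mathbb E_\nu\big[(S_\tau+\Gamma)^dR_\tau(\mathrm{Alt}_{\epsilon_\delta}(\hat x))\big].\tag{7}$$
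In case (ii), Lemma 3 bounds the right side by $CN^{kd+1}/\lambda=CN^{kd+1-\kappa}\delta$. This is at most $\delta$ for large $N$.

In case (i), let $s=C_2N\log N$, with $C_2$ so large that $\mathbb P_\nu(S_\tau>s)\le N^{-2}$. By Theorem 2(a), the event $\{S_\tau\le s\}$ contributes to (7) at most
$$Cs^d\,\mathrm{err}_\nu(\pi)\le Cs^d/\lambda.$$
By Lemma 3 and the Cauchy–Schwarz inequality, its complement contributes at most
$$\frac{CN}{\lambda}\,\mathbb E_\nu[S_\tau^{2d}]^{1/2}\,\mathbb P_\nu(S_\tau>s)^{1/2}\le\frac{CN^d}{\lambda}.$$
Hence $\mathrm{err}_\theta(\pi)\le CN^{d-\kappa}(\log N)^d\,\delta\le\delta$ for large $N$. No constant depends on $\theta$ or $\pi$, so (2) holds.

*Step 3: cost.* Apply Proposition 2 with $K=N^\kappa$.

In case (i), use the pair $(\epsilon,\epsilon)$. By (1), $v_\epsilon(e^N)\le P_{\rm avg}(\delta)+1$.

In case (ii), use the pair $(\epsilon-2N^{-k},\epsilon-N^{-k})$. Let $M=\lceil N\rceil$, so that $2N^{-k}\le3M^{-k}$ for large $N$. Regularity and (1) give
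$$v_{\epsilon-2N^{-k}}(e^N)\le v_{\epsilon-3M^{-k}}(e^M)\le v_\epsilon(e^M)+1\le P_{\rm avg}(\delta)+4.$$
In both cases,
$$c(\pi)\le v_{\epsilon_\delta}(\lambda)\le\Big(1+\frac{\kappa\log N}{(1-\eta)^2N}\Big)\big(P_{\rm avg}(\delta)+4\big)+C_\eta.$$
By (6), the additive constants are $o(P_{\rm avg}(\delta)\log N/N)$. Since $\eta$ is arbitrary, (3) follows. This step is valid for every $\kappa>0$.

The statements on $P_{\rm all}$ follow because minimizers exist and $P_{\rm avg}(\delta)\le CN$. In case (i) we also let $\kappa$ decrease to $d$. ∎

*Proof of Proposition 1.* Let $s=t_{\max}\log b+\log\lambda$. By (4), $\mathbb P_\theta(S_\tau>s)\le1/\lambda$. The argument for (7), restricted to $\{S_\tau\le s\}$, applies to any learner. It gives $\mathrm{err}_\theta(\pi)\le Cs^d\,\mathrm{err}_\nu(\pi)+1/\lambda$. Now use Theorem 2(a). ∎

### B.6 Sharpness

*Proof of Theorem 4.* Let $\Theta=\{0\}\cup[1,2]^d$. The prior puts mass $1-p$ at $0$ and spreads mass $p$ uniformly over the cube. There is a single query. Each observation, including the first, lies in $\{-1,1\}^d$ and has density
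$$p_\theta(y)=\prod_{i=1}^d\frac{e^{\theta_iy_i}}{\cosh\theta_i}$$
with respect to the uniform law. Let $\mathcal X=\{0,1\}$, $L_\theta(x)=|x-\mathbf 1\{\theta\ne0\}|$ and $\epsilon=1/2$. Assumptions 1 and 2 hold, and $\epsilon$ is thick.

Write $\mathbf 1=(1,\dots,1)$, $I_0=\mathrm{KL}(0,\mathbf 1)$ and $I(\theta)=\mathrm{KL}(\theta,0)$. On the cube, $I(\theta)$ is bounded away from zero. Put
$$u=\frac{1-p}{I_0},\qquad w=p\int_{[1,2]^d}\frac{d\theta}{I(\theta)}.$$

*Step 1: a lower bound on $P_{\rm all}$.* We use the change-of-measure bound of Wald (1947). Take a learner of finite cost with error at most $\delta$ at every instance. The event $E=\{\tau<\infty,\ \hat x=0\}$ has $\mathbb P_0(E)\ge1-\delta$ and $\mathbb P_{\mathbf 1}(E)\le\delta$. Wald's identity, and Jensen's inequality on $E$ and on its complement, give
$$I_0\,\mathbb E_0[\tau]\ge(1-\delta)N-\log2\ge N-C.$$
In the same way, $I(\theta)\mathbb E_\theta[\tau]\ge N-C$ on the cube. Hence $P_{\rm all}(\delta)\ge(u+w)N-C$.

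*Step 2: a Bayesian learner.* Write $\ell_n(\theta)=\ell_n(\theta,H_n)$, and note that $\ell_n(0)=1$. Let $Z_n=\int_{[1,2]^d}\ell_n(\theta)\,d\theta$. Stop when $Z_n\notin(\delta,1/\delta)$, and return $0$ exactly when $Z_\tau\le\delta$.

By a change of measure, the error at $0$ and the average error over the cube are both at most $\delta$. Since $|\log p_\theta(y)|\le4d$, we always have $\tau\ge N/(4d)$. Below, $\sigma=\min(\tau,j)$ for an arbitrary integer $j\ge N/(4d)$, so that $\delta<Z_{\sigma-1}<1/\delta$.

*Step 3: its cost at $0$.* Let $E_n$ be the event that every coordinate of $Y_1+\dots+Y_n$ is at most $n/2$. Hoeffding's inequality gives $\mathbb P_0(E_n^c)\le de^{-n/8}$.

On $E_n$, each partial derivative of $\log\ell_n$ on the cube is at most $n/2-n\tanh1\le-n/4$. Therefore $Z_n\le(4/n)^d\ell_n(\mathbf 1)$. It follows that on $E_{\sigma-1}$,
$$-\log\ell_\sigma(\mathbf 1)\le N-d\log N+C.$$
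Off this event we use $-\log\ell_\sigma(\mathbf 1)\le4d\sigma$, which contributes at most $\sum_n4d^2(n+1)e^{-n/8}\le C$ to the expectation. Wald's identity and $j\to\infty$ give
$$I_0\,\mathbb E_0[\tau]\le N-d\log N+C.$$

*Step 4: its cost on the cube.* The function $\log\ell_n$ is $Cn$-Lipschitz, so $\ell_n(\theta)\le Cn^dZ_n$ on the cube. Hence $\log\ell_\sigma(\theta)\le N+d\log\sigma+C$. By Wald's identity and Jensen's inequality,
$$I(\theta)\,\mathbb E_\theta[\sigma]\le N+d\log\mathbb E_\theta[\sigma]+C.$$
This first gives $\mathbb E_\theta[\sigma]\le CN$, and then $I(\theta)\mathbb E_\theta[\tau]\le N+d\log N+C$.

*Step 5: conclusion.* Steps 2–4 give $P_{\rm avg}(\delta)\le(u+w)N-d(u-w)\log N+C$. With Step 1,
$$\frac{P_{\rm all}(\delta)}{P_{\rm avg}(\delta)}\ge1+\Big(d\,\frac{u-w}{u+w}-o(1)\Big)\frac{\log N}{N}.$$
Choose $p$ so small that $d(u-w)/(u+w)>\kappa$. This proves the first claim. The cost bound (3) holds for this $\kappa$, so for small $\delta$ every member of $\mathcal S_\epsilon(N^\kappa/\delta)$ costs less than $P_{\rm all}(\delta)$. None of them can satisfy (2). ∎

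**Example 2 (A margin is needed without thickness).** Let $\Theta=\mathcal X=[0,1]$, $\nu(d\theta)=2\theta\,d\theta$, $L_\theta(x)=|x-\theta|$ and $\epsilon\in(0,1/2)$. Each observation is Bernoulli with mean $1/4+\theta/2$. Assumptions 1 and 2 hold with $d=2$.

At every history, the Lebesgue density $f$ of the posterior is continuous, vanishes at $0$, and is positive on $(0,1]$. At each $x\in[0,\epsilon]$, the posterior success probability therefore has right derivative $f(x+\epsilon)>0$. So every posterior-optimal recommendation is larger than $\epsilon$.

A minimizer at any $\lambda\ge e$ must use posterior-optimal recommendations almost surely. It also stops almost surely at $\theta=0$, by Step 1 of the proof of Theorem 3, which does not use thickness. Hence $\mathrm{err}_0(\pi)=1$ for every $\pi\in\mathcal S_\epsilon(\lambda)$.
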